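# The Minimax Regret of Primal–Dual Learning in Games with Time-Varying Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well primal–dual algorithms can follow the variational equilibrium of a strongly monotone game whose costs and $m$ coupled convex constraints change over $T$ rounds. In such an algorithm, each player fixes a multiplier before the round is revealed and learns its cost gradient only through the gradient of the Lagrangian. Suppose that the data and the optimal multipliers are bounded, and that the equilibria and their multipliers have known path-length budgets $\Phi\in[1,T]$ and $\Psi\in[0,T]$. For a fixed number $N\ge3$ of players, unrestricted dimension, and an environment that may react to the past, the minimax expected value of the larger of dynamic regret and constraint violation is
$$\Theta\Big(T^{2/3}\Phi^{1/3}+\min\big\{\sqrt{T\Psi},\,(mT\Phi\Psi)^{1/3}\big\}\Big).$$
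A decentralized algorithm attains this rate. With no budget on the multipliers, which is the setting of Meng, Li, Hong, Chen and Wang (2021), the rate is $\Theta(\min\{T,T^{2/3}(m\Phi)^{1/3}\})$. Randomization is then indispensable: deterministic primal–dual algorithms have worst-case regret at least $T/2$ even for a constant equilibrium. A scalar example shows that the sublinear bound stated by those authors for their algorithm does not hold.

## I. Introduction

Players who compete for shared resources are commonly coordinated through prices. Each moves along the gradient of its Lagrangian, while the multipliers rise or fall with excess demand. For a fixed strongly monotone game, this primal–dual scheme converges to the variational generalized Nash equilibrium (GNE) under suitable stepsizes [2], [3].

When the game changes, performance is measured by dynamic regret and expressed through the path length $\Phi_T^*$ of the equilibria. Lu, Li and Wang [4] treated varying costs with fixed constraints. Meng, Li, Hong, Chen and Wang [1] let the coupled constraints vary as well. They stated the regret bound $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Phi_T^*})$ and asked for better bounds. The later papers [5], [6] on varying constraints use a static notion of regret.

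The bound in [1] does not involve the motion of the optimal multipliers. This is known to be possible for the total cost in cooperative problems [7]. By contrast, the primal–dual tracking bounds of [8] depend on the drift of both variables. Contractive methods need only the primal path [9], but they project onto the feasible set. Oracle lower bounds are known for static saddle-point problems [10]. None of these results says what moving multipliers must cost in a game.

This paper answers that question. Its contributions are the following.

1. The dimension-free minimax rate of randomized primal–dual algorithms is found up to constants, jointly in the horizon, the two path lengths and the number of constraints (Theorem 1). The lower bound allows centralized computation, while the matching algorithm uses only communication between neighbors.
2. Deterministic primal–dual algorithms are shown to pay at least linearly for the path length of the multipliers (Theorem 2). So [1, Theorem 1] cannot be repaired by changing the stepsizes or the mirror map. With randomized multipliers and fixed $m$, a bound of the intended form does hold, with better exponents (Corollary 1).

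Several ingredients are borrowed. The algorithm combines the Arrow–Hurwicz iteration [11] with importance weighting as used for bandits [12]. The lower bounds use resisting oracles [13] and hidden random rotations [14]. The exponents in the term $T^{2/3}\Phi^{1/3}$ correspond, through Cauchy–Schwarz, to known dynamic regret rates for strongly convex losses [15]. To my knowledge, the dependence on $\Psi$ and $m$ and the gap between deterministic and randomized multipliers are new.

Section II sets up the problem, and Section III gives the minimax rate. Section IV presents the example against deterministic algorithms. Section V concludes.

*Notations.* Write $[m]=\{1,\dots,m\}$. Norms are Euclidean for vectors and spectral for matrices. $\Pi_X$ is the projection onto $X$, and $[\cdot]_+$ is the positive part. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $e_0=0$.

## II. Preliminaries

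### A. Graph Theory

The $N$ players are the vertices of a connected undirected graph of diameter $D\le N-1$. Neighbors exchange messages at the end of each round. By forwarding what they receive (flooding), they deliver any message to everyone within $D$ rounds.

### B. Time-Varying Games

Player $i$ chooses $x_i$ in a compact convex set $\Omega_i\subset\mathbb R^{n_i}$. Put $\Omega=\prod_i\Omega_i$. In round $t$, player $i$ has cost $J_{i,t}(x_i,x_{-i})$, and the shared constraint is $g_t(x)=\sum_i g_{i,t}(x_i)\le0$ in $\mathbb R^m$. Let $F_t=\mathrm{col}(\nabla_1J_{1,t},\dots,\nabla_NJ_{N,t})$. The hypotheses follow [1].

**Assumption 1.** $J_{i,t}(\cdot,x_{-i})$ and the components of $g_{i,t}$ are convex and differentiable. On $\Omega$, the quantities $\|x_i\|$, $|J_{i,t}|$ and $\|g_{i,t}\|$ are at most $L$, and $\|\nabla_iJ_{i,t}\|$ and $\|\nabla g_{i,t}\|$ are at most $M$. Slater's condition holds in each round.

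**Assumption 2.** On $\Omega$, each $\nabla_iJ_{i,t}$ is $H$-Lipschitz and $F_t$ is $\mu$-strongly monotone.

The variational GNE $x_t^*\in\Omega$ is then unique. It is characterized [2] by the existence of $\lambda_t^*\ge0$ with $g_t(x_t^*)\le0$, $\langle\lambda_t^*,g_t(x_t^*)\rangle=0$ and
$$\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\lambda_t^*,\,x-x_t^*\rangle\ge0\qquad\text{for all }x\in\Omega.\tag{1}$$

**Assumption 3.** Each game comes with such a multiplier satisfying $\|\lambda_t^*\|\le\Lambda$.

Throughout, $L,M,H,\Lambda\ge10$ and $0<\mu\le1/4$ are fixed. These numerical restrictions serve only to accommodate the hard instances. Constants in $\mathcal O$ and $\Theta$ depend only on these five numbers and $N$.

### C. Problem Formulation

As in [1], define
$$Reg_i(T)=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$
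Let $\mathcal E=\max\{Reg_1(T),\dots,Reg_N(T),R_g(T)\}\ge0$. The two path lengths are
$$\Phi_T^*=\sum_{t<T}\|x_{t+1}^*-x_t^*\|,\qquad \Psi_T^*=\sum_{t<T}\|\lambda_{t+1}^*-\lambda_t^*\|.$$

In a *primal–dual algorithm*, player $i$ starts round $t$ by fixing an action $x_{i,t}$, an estimate $\mathbf x_{i,t}\in\Omega$ whose $i$th block is $x_{i,t}$, and a *price* $\lambda_{i,t}\in\mathbb R_+^m$. It then learns only

- (i) the Lagrangian gradient $v_{i,t}=\nabla_iJ_{i,t}(\mathbf x_{i,t})+\nabla g_{i,t}(x_{i,t})^\top\lambda_{i,t}$;
- (ii) the value $g_{i,t}(x_{i,t})$;
- (iii) one product $\nabla g_{i,t}(x_{i,t})y_{i,t}$, where $y_{i,t}$ may be chosen after (i) and (ii).

All choices may be arbitrary measurable functions of a random seed and of everything the players have observed. Algorithm 1 of [1] has this form. In its notation, the price is $\gamma_t\tilde\lambda_{i,t}$ and $y_{i,t}=\tilde x_{i,t+1}-x_{i,t}$. Its estimates stay in $\Omega$ whenever $0\in\Omega$, as in all examples below.

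A *$(\Phi,\Psi)$-environment* chooses the game and multiplier of round $t$ from its own randomness and the history of earlier rounds. It does not see the players' current random draws. Almost surely it satisfies Assumptions 1–3, $\Phi_T^*\le\Phi$ and $\Psi_T^*\le\Psi$. The object of study is
$$\mathcal R(T,\Phi,\Psi,m)=\sup_{\Omega}\ \inf_{\text{primal–dual algorithms}}\ \sup_{(\Phi,\Psi)\text{-environments}}\mathbb E\,\mathcal E,$$
where the action sets may have any finite dimension.

## III. Main Result

A price fixed in advance cannot respond to the constraint of the current round. The Lagrangian gradient is affine in the price, however. One randomly perturbed price therefore gives an unbiased estimate of the gradient at a price selected afterwards. The algorithm below selects the updated multiplier.

Put $G=\sqrt NM(2+\Lambda)$ and $B=\{\lambda\in\mathbb R_+^m:\|\lambda\|\le\Lambda\}$.

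> **Algorithm A.** Choose $\alpha\in(0,1]$ and a mode. The *deterministic mode* uses $\gamma=\mu/G^2$. The *randomized mode* requires $m\alpha\le1$ and uses $\gamma=1/(6G^2m\alpha)$.
>
> **Initialization:** The players agree on some $x\in\Omega$ and set $\lambda=0$.
>
> **Iteration:** Time is divided into stages of $2D$ rounds, during which player $i$ plays $x_i$. Only the observations of the first round $t$ of a stage are used.
>
> 1. Player $i$ uses the estimate $x$ and the price $\lambda+e_{j_i}$. In the deterministic mode, $j_i=0$. In the randomized mode, $j_i$ is drawn privately: it is $0$ with probability $1/2$, and otherwise uniform on $[m]$.
> 2. The values $g_{i,t}(x_i)$ are flooded. Everyone computes $\lambda^+=\Pi_B(\lambda+\gamma g_t(x))$ and $\Delta=\lambda^+-\lambda$.
> 3. Player $i$ computes $x_i^+=\Pi_{\Omega_i}(x_i-\alpha\rho_iv_{i,t})$. In the deterministic mode, $\rho_i=1$. In the randomized mode, $\rho_i=2(1-\sum_j\Delta_j)$ if $j_i=0$, and $\rho_i=2m\Delta_{j_i}$ otherwise.
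> 4. The $x_i^+$ are flooded, and the next stage starts from $(x^+,\lambda^+)$.

Two lemmas analyze the algorithm, and two more give the lower bound.

**Lemma 1.** Under Assumptions 1–3, let $V_t(x,\lambda)=\|x-x_t^*\|^2+\frac\alpha\gamma\|\lambda-\lambda_t^*\|^2$. For a stage starting in round $t$, in either mode,
$$\mathbb E\,V_t(x^+,\lambda^+)\le V_t(x,\lambda)-\alpha\mu\|x-x_t^*\|^2+4G^2\alpha^2,$$
where the expectation is over that stage's draws $j_i$.

*Proof:* See Appendix A. ∎

**Lemma 2.** In every $(\Phi,\Psi)$-environment with finite budgets, Algorithm A satisfies
$$\mathbb E\,\mathcal E\le G\,\mathbb E\sum_{t=1}^T\|x_t-x_t^*\|=\mathcal O\Big(\frac{1+\Phi}\alpha+T\sqrt\alpha+\sqrt{T\Psi/\gamma}\Big).$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Let $U$ consist of the first $r$ columns of a Haar-distributed orthogonal $d\times d$ matrix. A procedure makes at most $Q$ adaptive queries, each either *forward* ($a\mapsto Ua$) or *backward* ($z\mapsto U^\top z$). Suppose $0<\tau\le1$ and $d\ge Q+16Qr/\tau^2$. With probability at least $3/4$, for every backward query $z$, the answer $U^\top z$ lies within $\tau\|z\|$ of the span of the earlier forward queries.

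*Proof:* See Appendix C. ∎

**Lemma 4.** Let $N\ge3$ and $1\le\Phi\le T$. For integers $k,q\ge1$, put
$$\varepsilon=\tfrac1{10}\min\{(q\Phi/T)^{1/3},\,k^{-1/2}\}.$$
In each case below there are action sets, of dimension polynomial in $T$ and $m$, on which every primal–dual algorithm has $\mathbb E\,\mathcal E\ge T\varepsilon/8$ in some $(\Phi,\Psi)$-environment:

- (a) $k=q=1$, $m\ge1$ and $\Psi=0$;
- (b) $m\ge4kq+1$ and $\Psi=2T/k$;
- (c) $k=1$, $m\ge4q+4$ and $\Psi=\infty$.

In case (c), all constraints are affine.

*Proof:* See Appendix D. ∎

**Theorem 1.** Under Assumptions 1–3, for $N\ge3$, $m\ge1$, $1\le\Phi\le T$ and $0\le\Psi\le T$,
$$\mathcal R(T,\Phi,\Psi,m)=\Theta\Big(T^{2/3}\Phi^{1/3}+\min\big\{\sqrt{T\Psi},\,(mT\Phi\Psi)^{1/3}\big\}\Big).$$
Algorithm A, tuned using $T,\Phi,\Psi,m$, attains this rate on every connected graph.

*Proof:* By Lemma 2, the deterministic mode with $\alpha=(\Phi/T)^{2/3}$ gives
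$$\mathbb E\,\mathcal E=\mathcal O\big(T^{2/3}\Phi^{1/3}+\sqrt{T\Psi}\big).\tag{2}$$
Alternatively, take $\alpha=\big(\Phi^2/(T(T+m\Psi))\big)^{1/3}$. Use the randomized mode if $m\alpha\le1$ and the deterministic mode otherwise. In both cases $1/\gamma=\mathcal O(m\alpha)$, so
$$\mathbb E\,\mathcal E=\mathcal O\Big(\frac\Phi\alpha+\sqrt{\alpha T(T+m\Psi)}\Big)=\mathcal O\big(T^{2/3}\Phi^{1/3}+(mT\Phi\Psi)^{1/3}\big).\tag{3}$$
The better of (2) and (3) is the upper bound.

For the lower bound, Lemma 4(a) gives $\mathcal R\ge T^{2/3}\Phi^{1/3}/80$. This suffices if $m\Psi\le24T$, because then $(mT\Phi\Psi)^{1/3}\le3T^{2/3}\Phi^{1/3}$.

Otherwise let $k=\lceil2T/\Psi\rceil\le3T/\Psi$, so that $m>8k$. Put $q=\lfloor(m-1)/(4k)\rfloor$. Then
$$q\ge\frac m{4k}-1\ge\frac m{8k}\ge\frac{m\Psi}{24T}.$$
Since $2T/k\le\Psi$, Lemma 4(b) gives
$$\mathcal R\ge\tfrac1{80}\min\big\{(mT\Phi\Psi/24)^{1/3},\sqrt{T\Psi/3}\big\}.$$
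The two lower bounds together prove the theorem. ∎

**Corollary 1.** Under Assumptions 1–3, for $N\ge3$ and $1\le\Phi\le T$,
$$\mathcal R(T,\Phi,\infty,m)=\Theta\big(\min\{T,\,T^{2/3}(m\Phi)^{1/3}\}\big).$$
For $m\ge8$, the rate is unchanged if the constraints must be affine.

*Proof:* One always has $\Psi_T^*\le2\Lambda T$, and (2) and (3) hold with this budget. The lower bound is Theorem 1 with $\Psi=T$. For affine constraints, use Lemma 4(c) with $q=\lfloor m/4\rfloor-1\ge m/11$. ∎

**Remark 1.** Corollary 1 is the setting of [1]. For fixed $m$, the optimal rate is below the bound stated there, and it is sublinear whenever $\Phi=o(T)$. At the other extreme, if $m\ge T$, the minimum in Theorem 1 is $\sqrt{T\Psi}$ and the deterministic mode is optimal.

**Remark 2.** The lower bounds concern the primal–dual use of gradients, not every first-order method. With affine constraints, a central learner that receives $F_t(x_t)$, $g_t(x_t)$ and $\nabla g_t$ separately knows the feasible set after each round. Its projected pseudo-gradient step contracts toward $x_t^*$ (see [9]), which gives $\mathcal E=\mathcal O(1+\Phi)$. Corollary 1 shows how much is lost by combining the gradients at a price fixed beforehand.

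## IV. An Example

Against a deterministic algorithm, the environment can predict the price and use it to erase all information about the equilibrium.

**Theorem 2.** Let $N\ge3$, $m\ge1$ and $\Psi\in[0,\infty]$. Let $\Omega_1=\Omega_3$ be the unit ball of $\mathbb R^{T+1}$, and let the other action sets be $[-1,1]$. For every deterministic primal–dual algorithm, there is a sequence of games with quadratic costs and affine constraints, satisfying Assumptions 1–3, such that
$$\Phi_T^*=0,\qquad\Psi_T^*\le\Psi,\qquad Reg_3(T)\ge\min\{T/2,\Psi/4\}.$$
The same holds with every $\Omega_i=[-1,1]$ if the algorithm does not use (iii). It also holds on these scalar sets for [1, Algorithm 1] with $x_{1,1}=0$ and any mirror maps and stepsizes.

*Proof:* Give any further players the cost $x_i^2/2$ and $g_{i,t}=0$, and make any further constraint functions the constant $-1/m$. It then suffices to treat $N=3$ and $m=1$.

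Let $z_t$ and $\ell_t$ be the action and price of player 1. Define
$$(\kappa_t,\lambda_t^*)=\begin{cases}(-1,\ \ell_t+1),&\ell_t\le1,\\(1/\ell_t,\ 0),&\ell_t>1.\end{cases}$$
Then $|\kappa_t|\le1$, $\lambda_t^*\in[0,2]$ and $\kappa_t(\ell_t-\lambda_t^*)=1$. For a unit vector $\zeta$, set
$$g_{1,t}=\kappa_t\langle z_t+\zeta,\,x_1-\zeta\rangle,\qquad g_{2,t}=x_2,\qquad g_{3,t}=0,$$
$$J_{1,t}=\tfrac12\|x_1-\zeta\|^2-\lambda_t^*g_{1,t},\qquad J_{2,t}=\tfrac12x_2^2-\lambda_t^*x_2,\qquad J_{3,t}=\tfrac12\|x_3-x_1\|^2.$$
The data are bounded by $10$, and $F_t$ is $\frac12$-strongly monotone. The point $(\zeta,-1,\zeta)$ has constraint value $-1$. By (1), the equilibrium is $(\zeta,0,\zeta)$, with multiplier $\lambda_t^*$.

The three observations of player 1 are
$$2z_t,\qquad\kappa_t(\|z_t\|^2-1),\qquad\kappa_t\langle z_t,y_{1,t}\rangle+\kappa_t\langle\zeta,y_{1,t}\rangle.$$
The observations of the other players do not involve $\zeta$.

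Let $T_0=\min\{T,1+\lfloor\Psi/2\rfloor\}$. Simulate the algorithm for $T_0$ rounds with the term $\kappa_t\langle\zeta,y_{1,t}\rangle$ deleted. Then choose $\zeta$ orthogonal to $y_{1,1},\dots,y_{1,T_0}$. The simulation is the true run for both $\zeta$ and $-\zeta$. After round $T_0$, repeat the last game, so that $\Psi_T^*\le2(T_0-1)\le\Psi$.

Every term of $Reg_3$ is nonnegative. The regrets in the two sequences therefore sum to at least
$$\sum_{t\le T_0}\tfrac12\big(\|x_{3,t}-\zeta\|^2+\|x_{3,t}+\zeta\|^2\big)\ge T_0,$$
and one of them is at least $T_0/2$.

If every $y_{1,t}$ is zero, the argument works in dimension one. This includes [1, Algorithm 1] started at $z_1=0$. Whenever $z_t=0$, its gradient $2z_t$ vanishes, so the mirror step gives $y_{1,t}=0$ and $z_{t+1}=0$. ∎

**Corollary 2.** In the setting of Theorem 1, fix $m$ and let the budgets depend on $T$. Randomized primal–dual algorithms can guarantee $\mathbb E\,\mathcal E=o(T)$, uniformly in the dimension, if and only if $\Phi=o(T)$. Deterministic ones can do so if and only if $\Phi+\Psi=o(T)$.

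*Proof:* Combine Theorem 1, Theorem 2 and (2). ∎

**Remark 3.** With the Euclidean mirror map $x^2/2$, [1, Theorem 1] also fails on a single periodic sequence. Take two players on $[-2,2]$ and put $s_t=(-1)^{t+1}$. Let $J_{1,t}=\frac12(x_1-s_t)^2$ and $J_{2,t}=\frac12(x_2-x_1)^2$. In odd rounds let $g_{1,t}=g_{2,t}=-3$. In even rounds let $g_{1,t}=1-x_1$ and $g_{2,t}=0$. The equilibrium is always $(1,1)$.

In the notation of [1], the multipliers are at most $3\gamma_t^2$ after an even round and are zero after an odd round. They never affect the actions, since the constraint gradients vanish in odd rounds. Hence
$$x_{1,t+1}=(1-\alpha_t^2)x_{1,t}+\alpha_t^2s_t.$$
The sequence $f_t=x_{1,t}+\alpha_t^2s_t/2$ obeys $f_{t+1}=(1-\alpha_t^2)f_t+o(\alpha_t^2)$, and $\sum_t\alpha_t^2=\infty$. So $x_{1,t}\to0$. Player 2's estimate and action then also tend to zero, and $Reg_2(T)/T\to1/2$.

The gap in [1] is in the proof of its Lemma 3. The optimality condition is used there with multiplier $\gamma_t\lambda_t^*$, while $\lambda_t^*$ is treated as bounded independently of $T$. Slater's condition bounds only the product. The term $\Lambda\sum_t\gamma_t$ in that proof can therefore be of order $T$.

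## V. Conclusion

The dimension-free minimax rate of primal–dual learning has been determined for strongly monotone games with bounded multipliers and time-varying constraints. For fixed $m$, a guarantee in terms of the equilibrium path alone is possible, but only with randomization. Three questions are left open: the exact rate in a fixed dimension, the exact randomized rate against sequences chosen in advance, and the exact deterministic rate for fixed $m$. The last lies between $T^{2/3}\Phi^{1/3}+\Psi$ and (2), up to constants.

## Appendix

### A. Proof of Lemma 1

Condition on the past and on the game of round $t$, and drop the index $t$. Then $\lambda^+$ and $\Delta$ are fixed. Put $v(\nu)=F(x)+\nabla g(x)^\top\nu$ and $\delta=g(x)-g(x^*)$, so that $\|\delta\|\le G\|x-x^*\|$.

Convexity gives $\nabla g(x^*)(x-x^*)\le\delta\le\nabla g(x)(x-x^*)$. With (1) and strong monotonicity, this yields
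$$\langle v(\nu),x-x^*\rangle\ge\mu\|x-x^*\|^2+\langle\nu-\lambda^*,\delta\rangle\qquad(\nu\ge0).\tag{4}$$
Since $\lambda^*\in B$ and $\langle\lambda^+-\lambda^*,g(x^*)\rangle\le0$, the projection inequality gives
$$\|\lambda^+-\lambda^*\|^2\le\|\lambda-\lambda^*\|^2-\|\Delta\|^2+2\gamma\langle\lambda^+-\lambda^*,\delta\rangle.\tag{5}$$
For $\hat v=\mathrm{col}(\rho_1v_1,\dots,\rho_Nv_N)$,
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\alpha\langle\hat v,x-x^*\rangle+\alpha^2\|\hat v\|^2.\tag{6}$$
Also $\|v_i\|^2\le G^2/N$ for every $i$.

In the deterministic mode, $\hat v=v(\lambda)$. Add $\alpha/\gamma$ times (5) to (6), and use (4) with $\nu=\lambda$. The increase of $V$ is at most
$$-2\alpha\mu\|x-x^*\|^2+2\alpha\langle\Delta,\delta\rangle-\tfrac\alpha\gamma\|\Delta\|^2+G^2\alpha^2.$$
The claim follows from $2\langle\Delta,\delta\rangle\le\mu\|x-x^*\|^2+\|\Delta\|^2/\gamma$.

In the randomized mode, $v$ is affine, so
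$$\mathbb E\hat v=\Big(1-\sum_j\Delta_j\Big)v(\lambda)+\sum_j\Delta_jv(\lambda+e_j)=v(\lambda^+).$$
Moreover,
$$\mathbb E\rho_i^2=2\Big(1-\sum_j\Delta_j\Big)^2+2m\|\Delta\|^2\le4+6m\|\Delta\|^2.$$
Hence $\alpha^2\mathbb E\|\hat v\|^2\le4G^2\alpha^2+\frac\alpha\gamma\|\Delta\|^2$. Combine (5) and (6) as before, now using (4) with $\nu=\lambda^+$. The terms containing $\delta$ cancel, as do those containing $\|\Delta\|^2$. ∎

### B. Proof of Lemma 2

The first inequality follows from the gradient bounds and $g_t(x_t^*)\le0$. For the second, put
$$\eta^2=\frac{4\alpha\Lambda^2}\gamma+\alpha+\frac\Psi{\gamma T},\qquad W_t=\sqrt{V_t+\eta^2}.$$
Consider stage $l$, starting in round $t$. Let $r_l=\|x-x_t^*\|$ and $W=W_t(x,\lambda)$. Then $W\ge\max\{r_l,\eta\}$ and $W^2\le r_l^2+2\eta^2$, so $r_l^2/W\ge r_l-2\eta$. Lemma 1 and concavity of the square root give
$$\mathbb E\,W_t(x^+,\lambda^+)\le W-\frac{\alpha\mu}2(r_l-2\eta)+\frac{2G^2\alpha^2}\eta.$$

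The function $W_t$ is $1$-Lipschitz in $x_t^*$ and $\frac{2\alpha\Lambda}{\gamma\eta}$-Lipschitz in $\lambda_t^*\in B$. In both modes $1/\gamma=\mathcal O(1)$, so initially $W\le\eta+\mathcal O(1)$. Summing over the at most $T$ stages gives
$$\frac{\alpha\mu}2\,\mathbb E\sum_lr_l\le\mathcal O(1)+\Phi+\frac{2\alpha\Lambda\Psi}{\gamma\eta}+T\Big(\alpha\mu\eta+\frac{2G^2\alpha^2}\eta\Big).$$
Since $\alpha\le\eta^2$ and $\Psi/\gamma\le T\eta^2$, it follows that $\mathbb E\sum_lr_l=\mathcal O((1+\Phi)/\alpha+T\eta)$. Here $T\eta=\mathcal O(T\sqrt\alpha+\sqrt{T\Psi/\gamma})$.

Finally, the action is constant within a stage, so $\sum_t\|x_t-x_t^*\|\le2D(\sum_lr_l+\Phi)$. ∎

### C. Proof of Lemma 3

Let $O$ be the full orthogonal matrix, and reveal all of $O^\top z$ at each backward query. At any moment, let $K$ be the span of the earlier backward queries and forward answers. The history determines $O^\top$ on $K$. By invariance of Haar measure and induction on the queries, the restriction of $O^\top$ to $K^\perp$ is conditionally a uniform isometry onto $(O^\top K)^\perp$.

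For a backward query $z\notin K$, let $f$ be its normalized component in $K^\perp$. Conditionally, $O^\top f$ is uniform on the unit sphere of a subspace of dimension at least $d-Q$. Hence $\mathbb E\|U^\top f\|^2\le r/(d-Q)$.

The vectors $f$ are orthonormal. Collect them as the columns of a matrix $Y$. The expected squared Frobenius norm of $U^\top Y$ is at most $\tau^2/16$. So $\|U^\top Y\|\le\tau/2$ with probability at least $3/4$.

Every backward query can be written as $z=Ua+Y\theta$, with $a$ in the span of the earlier forward queries. On the event above,
$$\|z\|\ge\|(I-UU^\top)Y\theta\|\ge\|\theta\|/2,$$
and therefore $\|U^\top z-a\|=\|U^\top Y\theta\|\le\tau\|z\|$. ∎

### D. Proof of Lemma 4

A sign $b\in\{\pm1\}$ will decide how players 1 and 2 should divide a resource. It can be observed only near the equilibrium action of player 3, which the constraints keep hidden. Steps 1–4 treat cases (a) and (b), and Step 5 treats (c).

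*Step 1: The games.* Put $p=0$ in case (a) and $p=2kq$ otherwise. Let
$$\tau=\frac{\varepsilon^2}{64m},\qquad r=T(p+4),\qquad Q=5T,\qquad d=\lceil Q+16Qr/\tau^2\rceil.$$
Since $\Phi\ge1$ and $k\le m$, the dimension $d$ is polynomial in $T$ and $m$. Players 1 and 2 choose $u_1,u_2\in[-1,1]$, and player 3 chooses $z$ in the unit ball of $\mathbb R^d$. Any further player has action set $[-1,1]$, cost $x_i^2/2$ and $g_{i,t}=0$.

The environment draws $U$ as in Lemma 3. It keeps one column $\zeta_t$ as its current direction and sets $z_t^*=\varepsilon\zeta_t$. In each round it takes $p+2$ previously unused columns $w',w'',w_1,\dots,w_p$.

In case (b), divide $[p]$ into $2k$ groups of size $q$, and divide time into blocks of $k$ rounds. For each block, independently draw uniform signs $\sigma_1,\dots,\sigma_p$ and a uniform ordering of the groups. If $t$ is the $l$th round of its block, put $c_{j,t}=\sigma_j\sqrt p/q$ for $j$ in the $l$th group, and $c_{j,t}=0$ otherwise.

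Define
$$\bar h_t(z)=\langle w'',z\rangle+\frac{\|z-z_t^*\|^2}{2m}-4\tau,$$
$$h_t(z)=\max_{0\le\theta\le1}\big\{\theta\langle w',z\rangle+(1-\theta)\bar h_t(z)+2\tau\theta(1-\theta)\big\}.$$
The function $h_t$ is convex, and it is differentiable because the maximizer is unique. If one of $\langle w',z\rangle$ and $\bar h_t(z)$ exceeds the other by at least $2\tau$, then $h_t$ has the value and gradient of the larger one. In particular, $h_t(z_t^*)=0$ and $\nabla h_t(z_t^*)=w'$.

The constraints are
$$u_1+u_2+h_t(z)\le0,\qquad\langle w_j\mp c_{j,t}z_t^*,\,z-z_t^*\rangle\le0\quad(j\in[p]).$$
Any remaining constraint functions equal $-1/m$. The terms $u_1$ and $u_2$ belong to $g_{1,t}$ and $g_{2,t}$, and all other terms belong to $g_{3,t}$. Denote the multiplier components of the displayed constraints by $\lambda_0$ and $\lambda_j^\pm$. Let $\lambda_t^*$ have components
$$\lambda_0=1,\qquad\lambda_j^\pm=\frac{1\pm\sigma_j}{2\sqrt p},$$
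and zero elsewhere. With $\chi_t(z)=[\varepsilon/2-\|z-z_t^*\|]_+$, the costs are
$$J_{1,t}=\tfrac12u_1^2-(1+b\chi_t(z))u_1,\qquad J_{2,t}=\tfrac12u_2^2-(1-b\chi_t(z))u_2,$$
$$J_{3,t}=\tfrac12\|z-z_t^*\|^2-\langle\nabla g_{3,t}(z_t^*)^\top\lambda_t^*,z\rangle.$$
By (1), the equilibrium is $(b\varepsilon/2,-b\varepsilon/2,z_t^*)$, with multiplier $\lambda_t^*$.

These games satisfy Assumptions 1–3:

- Since $\chi_t$ is $1$-Lipschitz, Assumption 2 holds with constants $\sqrt2$ and $1-1/\sqrt2>1/4$.
- The Jacobian of the paired constraints has norm at most $\sqrt2$, because $\varepsilon^2\sum_jc_{j,t}^2=2k\varepsilon^2\le1$. Also $\|\nabla h_t\|\le3$ and $\|\lambda_t^*\|\le\sqrt2$. All the required bounds therefore hold with the constant $10$.
- For small $s>0$, the point $u_1=u_2=-1$, $z=z_t^*-s\sum_jw_j$ is strictly feasible.

In case (a), the multiplier is constant. In case (b), it moves only between blocks, by at most $\sqrt2$, so $\Psi_T^*\le2T/k$.

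*Step 2: The switching rule.* In case (b), $\sum_jc_{j,t}\sigma_j/\sqrt p=1$. Hence
$$\nabla J_{3,t}(z)=z-w'-p^{-1/2}\textstyle\sum_jw_j,$$
which involves neither $z_t^*$ nor the signs. In case (a), $\nabla J_{3,t}(z)=z-z_t^*-w'$.

Let $z_t$ be the action of player 3 and $\lambda_0,\lambda_j^\pm$ the components of its price. Put $P_j=\lambda_j^++\lambda_j^-$. If $h_t$ is replaced by $\bar h_t$ in the constraint, this player observes
$$v_{3,t}=(1+\lambda_0/m)z_t+\beta_tz_t^*+\xi_t,\tag{7}$$
where
$$\xi_t=\lambda_0w''-w'+\sum_j(P_j-p^{-1/2})w_j,$$
$$\beta_t=\begin{cases}-\lambda_0/m-1,&\text{case (a)},\\-\lambda_0/m-\sum_jc_{j,t}(\lambda_j^+-\lambda_j^-),&\text{case (b)}.\end{cases}$$
Set $X_t=\varepsilon^2\beta_t^2/\|\xi_t\|^2$.

After round $t$, a *switch* is due if the sum of the $X_s$ since the previous switch (or the start) exceeds $1$. The environment then replaces its current direction by an unused column. If it has already switched $\lfloor\Phi/(2\varepsilon)\rfloor$ times, it refuses the switch instead. Each switch moves the equilibrium by $\sqrt2\varepsilon$, so $\Phi_T^*\le\Phi$. Each game depends only on earlier prices and the environment's randomness, so the environment is admissible.

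Define the *ideal run* by using this switching rule, but computing the observations with $\chi_t$ replaced by $0$ and with $h_t$ replaced by $\bar h_t$ in the constraint. The ideal run does not depend on $b$.

*Step 3: Two likely events in the ideal run.* In case (a), $\beta_t^2\le2(1+\lambda_0^2)=2\|\xi_t\|^2$.

In case (b), the observations depend on the signs and orderings only through the vectors $c_s=(c_{j,s})_j$. Condition on $U$, the algorithm's seed and $c_1,\dots,c_{t-1}$. This fixes the price of round $t$. The next group is uniform among at least $k$ unused groups, and its signs are still independent and uniform. Nonnegativity of prices gives $|\lambda_j^+-\lambda_j^-|\le P_j$. Therefore the sum in $\beta_t$ has conditional mean zero and
$$\mathbb E\Big(\sum_jc_{j,t}(\lambda_j^+-\lambda_j^-)\Big)^2\le\frac p{q^2k}\|P\|^2=\frac2q\|P\|^2.\tag{8}$$
Also $\|P\|^2\le2+2\sum_j(P_j-p^{-1/2})^2\le2\|\xi_t\|^2$ and $\lambda_0^2/m^2\le\|\xi_t\|^2/q$.

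Thus $\mathbb EX_t\le5\varepsilon^2/q$ in both cases. Only the weaker bound
$$\mathbb EX_t\le110\,\varepsilon^2/q\tag{9}$$
is used below. A refused switch implies $\sum_tX_t>\Phi/(2\varepsilon)$. By Markov's inequality, this has probability at most $220T\varepsilon^3/(q\Phi)<1/4$.

Next condition on all randomness except $U$. Each round of the ideal run can be computed from five queries to $U$, in this order:

1. three backward queries, at $z_t$ and at the estimates of $z_t$ held by players 1 and 2;
2. one forward query, whose answer is $\beta_tz_t^*+\xi_t$;
3. one backward query, at $y_{3,t}$.

So Lemma 3 applies. Let $\mathcal A$ be the event that its conclusion holds and no switch is refused. Then $\mathbb P(\mathcal A)\ge1/2$.

*Step 4: On $\mathcal A$, the sign is never observed.* Fix $t$, and consider any combination $a=\sum_{s<t}\theta_s(\beta_sz_s^*+\xi_s)$ of earlier forward answers. The $\xi_s$ are orthogonal to one another and to every $\zeta_{s'}$. Only the rounds since the last switch contribute to $\langle a,\zeta_t\rangle$, and their $X_s$ sum to at most $1$. Cauchy–Schwarz gives $\langle a,\zeta_t\rangle^2\le\sum_s\theta_s^2\|\xi_s\|^2$. Hence
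$$\|a-z_t^*\|^2\ge(\langle a,\zeta_t\rangle-\varepsilon)^2+\langle a,\zeta_t\rangle^2\ge\varepsilon^2/2.$$

For each of the first three queries $z$ of round $t$, the projection $UU^\top z$ lies within $\tau$ of such an $a$. The columns $w',w''$ of this round are orthogonal to $a$. Consequently,
$$\|z-z_t^*\|\ge\varepsilon/\sqrt2-\tau>\varepsilon/2,\qquad|\langle w',z\rangle|\le\tau,\qquad|\langle w'',z\rangle|\le\tau.$$
It follows that $\chi_t(z)=0$ and $\bar h_t(z)\ge3\tau\ge\langle w',z\rangle+2\tau$. So the true and ideal observations agree, and $h_t(z_t)\ge0$. By induction on $t$, the true runs for $b=1$ and $b=-1$ both equal the ideal run on $\mathcal A$.

At equilibrium, players 1 and 2 each have cost derivative $-1$. Using superscripts for $b$, convexity and the first constraint give, on $\mathcal A$,
$$Reg_1^+\ge\sum_t\Big(\frac\varepsilon2-u_{1,t}\Big),\qquad Reg_2^-\ge\sum_t\Big(\frac\varepsilon2-u_{2,t}\Big),\qquad R_g^+\ge\sum_t(u_{1,t}+u_{2,t}).$$
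Adding these yields $2\mathcal E^++\mathcal E^-\ge T\varepsilon$. Since $\mathcal E\ge0$ always, $\mathbb E\,\mathcal E^++\mathbb E\,\mathcal E^-\ge T\varepsilon/4$. One of the two signs gives $\mathbb E\,\mathcal E\ge T\varepsilon/8$.

*Step 5: Affine constraints.* For case (c), use construction (b) with $k=1$, and replace both $h_t$ and $\bar h_t$ by zero. Instead of $w',w''$, take three unused columns $w_1',w_2',w_3'$ in each round. Add the constraints $\langle w_l',z\rangle\le0$ for $l=1,2,3$. Their optimal multipliers form a fresh, independent, uniform vector $\omega_t\in[0,1]^3$.

The costs are defined by the same formulas. Assumptions 1–3 still hold, with $\|\lambda_t^*\|\le\sqrt5$ and with the $w_l'$ included in the sum defining the strictly feasible point.

Let $\lambda'$ be player 3's price for the new constraints. Then (7) becomes $v_{3,t}=z_t+\beta_tz_t^*+\xi_t$, with
$$\beta_t=-\sum_jc_{j,t}(\lambda_j^+-\lambda_j^-),\qquad\xi_t=\sum_l(\lambda_l'-\omega_{l,t})w_l'+\sum_j(P_j-p^{-1/2})w_j.$$
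Condition as in Step 3, and also on $\omega_1,\dots,\omega_{t-1}$. The variables $\beta_t$ and $\xi_t$ are then independent, so (8) gives $\mathbb EX_t\le(2\varepsilon^2/q)\|P\|^2\,\mathbb E\|\xi_t\|^{-2}$.

If $\|P\|\ge2$, then $\|\xi_t\|\ge\|P\|-1\ge\|P\|/2$. If $\|P\|<2$, use
$$\mathbb E\|\xi_t\|^{-2}\le\mathbb E\|\lambda'-\omega_t\|^{-2}\le1+\int_{y\in\mathbb R^3,\ \|y\|\le1}\|y\|^{-2}\,dy=1+4\pi.$$
Since $8(1+4\pi)<110$, (9) holds in either case. The rest of Steps 3 and 4 applies, with the statements about $h_t$ now trivial. ∎
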